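\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{The Minimax Exponent of Agnostic Contextual Pricing\\ in Non-Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual pricing with binary purchase feedback when buyers' values follow no model. Over $T$ rounds, the seller competes with the best sequence of linear pricing policies whose $d$-dimensional parameter has total variation at most $V$. When values are themselves linear with variation at most $V$, this benchmark is the first-best revenue.

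We determine the minimax dynamic regret, up to a factor $T^{o(1)}$, for every fixed $d$ and every $V\in[0,T]$. For $V\ge1$ it is
\[
T^{\frac{3d-1}{4d-1}}\,V^{\frac{d}{4d-1}}.
\]
The dimension thus enters the exponent, although the policy class is parametric. Contexts alone, or a unit variation budget alone, lead to the exponent $2/3$. Together they lead to $5/7$ for $d=2$, to $8/11$ for $d=3$, and to $3/4$ in the limit. Our algorithm improves polynomially on periodic restarts in every fixed dimension, and it attains the rate for all $V\ge1$ without knowing $V$. It boosts a multiscale search over small regions of the policy space. The lower bound holds even with i.i.d.\ contexts and Lipschitz demand curves.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who prices from customer features must choose a pricing rule and revise it as the market moves. Linear rules are a common choice, and they can earn high revenue even when willingness to pay is far from linear. The seller would therefore like to keep up with the best slowly changing linear rule without committing to a model of demand. Her only evidence is whether each offer is accepted.

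We formalize this goal as follows. In each of $T$ rounds, the seller sees a $d$-dimensional context, posts a price, and learns whether the buyer's value reaches that price. Contexts and values form an arbitrary sequence, fixed in advance. The \emph{dynamic regret} compares her revenue with that of the best sequence of linear policies whose parameter moves a total Euclidean distance of at most $V$.

This problem joins two lines of work. The first allows arbitrary values and uses a static benchmark. The minimax regret is $\widetilde\Theta(T^{2/3})$ against a fixed price \citep{KL03} and $\widetilde\Theta(d^{1/3}T^{2/3})$ against a fixed linear policy \citep{XW22}. The second uses a moving benchmark and restricts the values \citep{LSTW21}. In particular, \citet{FR26} assume that values are exactly linear in a drifting parameter. They prove regret $\widetilde O(d^2+d^{3/2}\sqrt{TV})$ and ask how contexts and drift interact. In their model the interaction complicates the algorithm but leaves the exponents of $T$ and $V$ unchanged. We remove the assumption on values and ask:
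\begin{quote}
\emph{How well can a seller track a moving pricing policy under arbitrary values? Do contexts make tracking polynomially harder?}
\end{quote}

\subsection{Our Results and Techniques}

We answer both questions (Theorem~\ref{thm:main}). For fixed $d$, the minimax regret is, up to a factor $T^{o(1)}$,
\begin{equation}\label{eq:rate}
\begin{cases}
T^{2/3}, & 0\le V\le T^{-1/3},\\[1mm]
T^{\frac{3d-1}{4d-1}}\,V^{\frac{d-1}{4d-1}}, & T^{-1/3}\le V\le1,\\[1mm]
T^{\frac{3d-1}{4d-1}}\,V^{\frac{d}{4d-1}}, & 1\le V\le T.
\end{cases}
\end{equation}
One algorithm covers the whole last range without knowing $V$. The upper bound extends to every policy class with a Lipschitz parametrization by $d$ numbers.

For comparison, restarting the algorithm of \citet{XW22} every $n$ rounds gives regret $\widetilde O(Tn^{-1/3}+nV)$. Tuning $n$ with knowledge of $V$ gives $\widetilde O(T^{2/3}+T^{3/4}V^{1/4})$, and we know of no better published guarantee. By \eqref{eq:rate}, the exponent $3/4$ is suboptimal in every fixed dimension. Yet no smaller exponent is valid for all dimensions, however large a $d$-dependent constant one allows.

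The following heuristic explains the rate at $V=1$. To reach average regret $\delta$, we may treat the benchmark as constant on $1/\delta$ blocks of $\delta T$ rounds. At resolution $\delta$, the policies in a cube of side $\sigma$ propose only about $\sigma/\delta$ prices per round. Hence $\sigma/\delta^3$ rounds evaluate all of them, and one block can examine a cube of side $\sigma=\delta^4T$. The seller has time to examine all $\sigma^{-d}$ cubes exactly when $\sigma^{-d}\le1/\delta$, that is, when $\delta\ge T^{-d/(4d-1)}$.

For the upper bound, the difficulty is that the benchmark moves during the search and may be profitable only on an irregular set of blocks. We first build a test that examines one cube on one block and earns extra revenue whenever it is likely to succeed (Section~\ref{sec:warmup}). A recursive search then decides which cubes to test (Section~\ref{sec:main}). It recovers a $T^{-o(1)}$ fraction of the benchmark's lead over any given price sequence. Finally, a cascade of such searches removes the rest of the lead.

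For the lower bound, we hide a small bump in the demand curve along an unpredictable parameter path. Each posted price probes a thin slab of the parameter space. A martingale estimate shows that the seller cannot locate the path unless many slabs from one block contain its current position. A volume estimate shows that no arrangement of slabs covers substantially more such positions than the cube in the heuristic.

\subsection{Further Related Work}

\xhdr{Non-stationary pricing under a demand model.}
\citet{J17} and \citet{BXW23} study drifting linear valuations with a known noise law. \citet{JZ26} treat generalized linear demand and adapt to unknown variation. In these models, a price far from the optimum still carries information about where the optimum lies. Our model offers no such information, which is why the seller has to search.

\xhdr{Adversarial and non-stationary bandits.}
\citet{ACFS02} introduced Exp4 and studied benchmarks with a bounded number of switches. For bandits on a continuum, \citet{PS21} study adversarial rewards with a static benchmark, and \citet{NGV25} study changing mean rewards without contexts. Optimal adaptation to an unknown number of switches is impossible against adaptive adversaries \citep{MZ21}. \citet{Z26} achieves it against oblivious adversaries, using subroutines that look for local improvements over a main learner. Our tests serve a similar purpose. The additional task here is to decide where in the policy space to place them.

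\xhdr{Origins of the tools.}
Our test is related to Exp4, to implicit exploration \citep{N15}, and to learning against a privileged baseline \citep{EKMW08}. The cascade follows the residual-reduction principle of online greedy methods and boosting \citep{SG08,BHKL15}. Passing to a subtree with uniform branching is a standard pigeonholing device; see, e.g., \citet{B10}. The lower bound perturbs an equal-revenue distribution, as in \citet{KL03}. Unpredictable paths are due to \citet{BPP98}, and \citet{ACHZ08} used them to prove detection lower bounds with non-adaptive observations. Counting intersections of slabs is in the spirit of \citet{C77}.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment.}
An instance is a sequence $(u_t,v_t)_{t\in[T]}$, fixed before play. Each context $u_t\in\mathbb R^d$ is a nonnegative Euclidean unit vector, and each value $v_t$ lies in $[0,1]$. In round $t$ the seller sees $u_t$, posts a possibly random price $p_t\in[0,1]$, and observes $f_t=\ind{v_t\ge p_t}$. The revenue of a price $p$ is $r_t(p)=p\,\ind{v_t\ge p}$. It satisfies
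\begin{equation}\label{eq:onesided}
r_t(p')\ge r_t(p)-(p-p')\qquad\text{for }0\le p'\le p\le1 .
\end{equation}
The case $d=1$ is pricing with identical contexts.

\xhdr{Dynamic regret minimization.}
Let $\Theta=\{\theta\in\mathbb R^d:\theta\ge0,\ \norm\theta\le1\}$ and $\TV(\theta_{1:T})=\sum_{t<T}\norm{\theta_{t+1}-\theta_t}$. The regret of an algorithm at budget $V$ is
\[
\sup_{\theta_{1:T}\in\Theta^T:\ \TV(\theta_{1:T})\le V}\ \sum_{t=1}^T r_t(\ip{\theta_t}{u_t})-\E\sum_{t=1}^T r_t(p_t).
\]
If $v_t=\ip{\theta_t}{u_t}$ for some feasible path, the benchmark equals $\sum_tv_t$, as in \citet{FR26}.

For the upper bound we allow more general policies. A parameter $\theta\in[0,1]^d$ proposes a price $q_t(\theta)\in[0,1]$. The function $q_t$ is determined by the context and satisfies $|q_t(\theta)-q_t(\theta')|\le\norm{\theta-\theta'}$. Linear policies are covered by $q_t(\theta)=\min\{1,\ip\theta{u_t}\}$.

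\xhdr{Non-stationarity and the target rate.}
For $V\in[T^{-1/3},T]$, define
\[
\mu=\min\{1,V\},\qquad W=\max\{1,V\},\qquad
\delta=\delta(V)=\Big(\frac{V^{d-1}W}{T^d}\Big)^{\frac1{4d-1}},\qquad n_*=\frac{\delta T}{V}.
\]
For smaller $V$, set $\delta(V)=T^{-1/3}$. Then $\delta(\cdot)$ is nondecreasing and $T\delta(V)$ is the rate \eqref{eq:rate}. For $V\in[T^{-1/3},T]$ we have
\begin{equation}\label{eq:balance}
(n_*\delta^3)^d=\delta/\mu\le1,\qquad 1\le\delta^{-2}\le n_*\le T .
\end{equation}
The first statement follows by substitution. The second follows from $n_*\delta^3=(\delta/\mu)^{1/d}\ge\delta$ and $\delta\le\mu\le V$.

Throughout, $d$ is fixed, constants may depend on $d$, and $T$ exceeds a constant depending only on $d$. We write $X\lesssim Y$ if $X\le\exp(C\sqrt{\ln T}\ln\ln T)\,Y$ for some constant $C$.

\section{Warm-Up: Improving a Baseline on a Single Block}\label{sec:warmup}

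Suppose that a fixed sequence of \emph{baseline prices} $y_t\in[0,1]$ is revealed along with the contexts. The \emph{gain} of a price $p$ is
\[
g_t(p)=r_t(p)-r_t(y_t).
\]
We consider one block of $n\le T$ rounds and one axis-parallel cube $Q\subseteq[0,1]^d$ of side $\sigma$. We want to detect a policy in $Q$ whose average gain is at least $h\in[1/T,1]$, and to lose little if there is none. Feedback is scarce: in each round, the revenue of the chosen price is observed independently with probability $\alpha$.

\xhdr{Algorithm overview.}
An \emph{expert} is a pair $e=(\theta,c)$. Here $\theta$ belongs to an $(h/8)$-net of $Q$ of size $O(h^{-d})$, and the discount $c\in[0,\sigma+h]$ is a multiple of $h/8$. The expert's price $e_t$ is $(q_t(\theta)-c)_+$ rounded down to a multiple of $h/8$. There are at most $T^{d+2}$ experts. In each round they propose at most $A$ distinct prices, where we set
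\begin{equation}\label{eq:testparams}
A=10+\frac{16\sqrt d\,\sigma}{h},\qquad \Lambda=(d+7)\ln T,\qquad \eta=\frac{4\Lambda}{\alpha nh}.
\end{equation}

The \emph{test} starts with total weight $T^{-2}$, divided equally among the experts. Let $w_t(e)$ be the weight of $e$, let $w_t[p]$ be the total weight of the experts proposing $p$, and let $w_t$ be the total weight. In round $t$ the test chooses each price $p$ with probability $w_t[p]$. With the remaining probability $1-w_t$ it follows the baseline. Following the baseline counts as a separate choice even if some expert also proposes $y_t$.

Write $\ell_t=1-r_t$. Weights change only when the revenue is observed:
\begin{itemize}
\item If the test chose an expert price $p$, it divides the weight of every expert proposing $p$ by $1+\eta\ell_t(p)/w_t[p]$.
\item If it followed the baseline, it multiplies all weights by $1+\eta\ell_t(y_t)/(1-w_t)$.
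\end{itemize}
The test stops and \emph{succeeds} as soon as its total weight is at least $1/4$. It \emph{fails} if this has not happened by the end of the block. Its gain is the total gain of the prices it chooses while running.

\xhdr{Gain guarantee and its analysis.}

\begin{lemma}\label{lem:test}
Suppose $\eta\le h/8$.
\begin{enumerate}
\item[(a)] The expected gain of the test is at least $\dfrac{nh}{16\Lambda}\,\PP(\text{success})-\eta n(A+1)$.
\item[(b)] If some $\theta\in Q$ and $c\in[0,\sigma]$ satisfy $\sum_t g_t\big((q_t(\theta)-c)_+\big)\ge nh$ on the block, then the test fails with probability at most $T^{-3}$.
\end{enumerate}
\end{lemma}

Part (a) holds because the total weight behaves like an account into which gains are paid. Part (b) follows by tracking the reciprocal weight of one good expert. The proof is in Appendix~\ref{app:test}. We will never need to bound the probability of a false success, since part (a) credits every success with gain.

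\section{Optimal Dynamic Pricing using Multi-Scale Search}\label{sec:main}

Our algorithm adds two ingredients to the test. The first is a search that places tests in space and time. The second is a cascade that turns a small relative improvement into low regret. Fix
\[
k=\big\lceil\sqrt{\log_2T}\,\big\rceil,\qquad B=2^k,\qquad M=\lceil2^{d+5}(1+\ln T)\rceil,\qquad J=M^k .
\]
All four quantities are $\lesssim1$, and $B^k\ge T$. Let $\Gamma=\exp(C_*\sqrt{\ln T}\ln\ln T)$ for a sufficiently large constant $C_*$.

The search solves the following \emph{improvement problem}. The instance and the baseline are fixed in advance. In round $t$, the search sees $u_t$ and $y_t$ and names a price $x_t$. It then observes $r_t(x_t)$ if an independent coin of bias $\rho\in(0,1]$ lands heads.

\xhdr{Guesses, blocks and cubes.}
A \emph{guess} consists of powers of two $n\in[1,T]$, $h\in[1/T,1]$ and $m_1,\dots,m_k\in[1,B]$, together with a depth $j_0\in\{0,\dots,k\}$. The number of guesses is $\lesssim1$. Given a guess, put
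\[
N_0=1,\qquad N_j=m_1\cdots m_j,\qquad \sigma_j=(N_{j_0}/N_j)^{1/d}\quad(j_0\le j\le k).
\]
Split time into blocks of $n$ rounds, completing the last block with fictitious rounds of value zero. There are at most $2T/n$ blocks. Place them, in order, at the leftmost leaves of a $B$-ary tree of depth $k$. The remaining leaves are empty. Each node represents a time interval, and the nodes at depth $j_0$ are called \emph{phases}. Informally, $m_j$ is the number of children of a node at depth $j-1$ on which the benchmark is profitable.

For $j_0\le j<k$, we cover any cube of side $\sigma_j$ by overlapping \emph{subcubes} of side $\sigma_{j+1}$. In each coordinate, their offsets are the distinct values of $\min\{i\sigma_{j+1}/2,\ \sigma_j-\sigma_{j+1}\}$ for $i=0,1,\dots$. There are at most $(2\sigma_j/\sigma_{j+1})^d=2^dm_{j+1}$ subcubes. Every subset of the cube with diameter at most $\sigma_{j+1}/2$ lies in one of them.

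\xhdr{Scouts.}
A \emph{scout} of depth $j$ is given a node at depth $j$, a cube of side $\sigma_j$, and a label in $[M]^j$. It uses fresh randomness and eventually succeeds or fails. A scout of depth $k$ is the test of Section~\ref{sec:warmup}, with $\sigma=\sigma_k$ and $\alpha=\rho/J$. On an empty leaf it fails without running.

A scout of depth $j<k$ gives each of its subcubes a \emph{count} of one. It then processes the children of its node in time order, as follows.
\begin{enumerate}
\item Draw $M$ subcubes independently, with probabilities proportional to their counts.
\item Run $M$ scouts of depth $j+1$ in parallel on this child. The $i$th receives the $i$th drawn subcube, and its label is the current label extended by $i$.
\item If any of them succeeds, declare the child \emph{won}. Add one to the count of the subcube used by the successful scout with the smallest index.
\end{enumerate}
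The scout stops and succeeds after $\lceil m_{j+1}/4\rceil$ wins. It fails if it runs out of children first.

\xhdr{The improver.}
With $A$ and $\eta$ as in \eqref{eq:testparams}, define
\begin{equation}\label{eq:FG}
F=\frac{2TM\eta(A+1)}{N_{j_0}},\qquad G=\frac{nh\,N_k}{16\Lambda J\,4^kN_{j_0}} .
\end{equation}
Here $G$ is the gain credited to a successful phase, and $F$ is the cost of the additional exploration that such a phase triggers. The improver takes a parameter $U\in[T^{-1/3},1]$. It calls a guess \emph{admissible} if
\begin{equation}\label{eq:admissible}
\eta\le h/8,\qquad F\le G/2,\qquad F\le\Gamma T\delta(U)/\rho .
\end{equation}
These conditions can be checked before play. The procedure is Algorithm~\ref{alg:improver}.

\begin{algorithm}[ht]
\small
\caption{Improver with parameters $\rho$ and $U$}\label{alg:improver}
\begin{algorithmic}[1]
\STATE Draw a uniformly random guess. If it is inadmissible, name $x_t=y_t$ in all rounds and do nothing else.
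\STATE $X\gets0$
\FOR{each phase, in time order}
\STATE With probability $\min\{1,M(1+X)/N_{j_0}\}$, launch a scout on the phase with cube $[0,1]^d$ and label $(1,\dots,1)$.
\FOR{each round $t$ of the phase}
\STATE Draw a uniformly random label $\lambda_t\in[M]^k$.
\STATE If a running test has label $\lambda_t$, let it choose $x_t$ and give any observation to that test alone. Otherwise set $x_t=y_t$.
\ENDFOR
\STATE If a scout was launched and succeeded, set $X\gets X+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:improver}
Suppose that either $V=U$, or $U=1\le V\le T$. Let $\theta_{1:T}$ be a path in $[0,1]^d$ with variation at most $V$, and let $\Delta=\sum_tg_t(q_t(\theta_t))$. Then Algorithm~\ref{alg:improver} satisfies
\[
\E\sum_tg_t(x_t)\ \ge\ \frac{\Delta}{\Gamma}-\frac{2\Gamma T\delta(V)}{\rho}.
\]
\end{proposition}

\xhdr{Algorithm for the general environment.}
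We chain $K=\lceil4\Gamma\ln T\rceil$ improvers, each using its predecessor's prices as its baseline. Stage $i$ controls a fraction $\omega_i$ of the rounds, where
\[
\beta=1+\frac1{2\Gamma},\qquad \omega_i=\frac{\beta^i}{\beta+\dots+\beta^K},\qquad \rho_i=\frac{\omega_i}{\omega_i+\dots+\omega_K}.
\]
Early stages have large regret but are rarely followed. No stage receives information from a later one, so each stage faces a baseline that is independent of its own randomness.

\begin{algorithm}[ht]
\small
\caption{Cascade of improvers with parameter $U$}\label{alg:main}
\begin{algorithmic}[1]
\STATE For $i\in[K]$, start an independent copy of Algorithm~\ref{alg:improver} with parameters $\rho_i$ and $U$.
\FOR{$t=1,\dots,T$}
\STATE Observe $u_t$ and set $x^0_t=0$. For $i=1,\dots,K$, give baseline $x_t^{i-1}$ to stage $i$ and receive its price $x_t^i$.
\STATE Draw independent coins $c_{i,t}\sim\mathrm{Bernoulli}(\rho_i)$. Let $I_t=\min\{i:c_{i,t}=1\}$, which exists because $\rho_K=1$.
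\STATE Post $p_t=x_t^{I_t}$ and report its revenue to stage $I_t$.
\STATE Report revenue $0$ to every stage $i>I_t$ with $c_{i,t}=1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\xhdr{Regret guarantee and its analysis.}

\begin{theorem}\label{thm:main}
Fix $d\ge1$. There are constants $c,C>0$ such that the following holds for all sufficiently large $T$ and all $V\in[0,T]$.

On every instance, Algorithm~\ref{alg:main} with $U=\min\{1,\max\{V,T^{-1/3}\}\}$ has regret at most
\[
T\delta(V)\cdot\exp\big(C\sqrt{\ln T}\,\ln\ln T\big).
\]
In particular, the single choice $U=1$ achieves this bound for all $V\in[1,T]$. The bound also holds for the general Lipschitz policies of Section~\ref{sec:prelim}.

Moreover, for every randomized algorithm, even one that knows $V$, there is an instance on which its regret against linear policies is at least $c\,T\delta(V)/\ln^2T$.
\end{theorem}

The theorem determines the exponents and leaves a subpolynomial gap. The running time is polynomial in $T$ for fixed $d$. We have not optimized the dependence of the constants or the running time on $d$.

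We outline the analysis here; the complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. By Lemma~\ref{lem:test}(a), an admissible guess loses at most $F$ in expectation, because successful phases pay for all further exploration. Now suppose the benchmark's lead $\Delta$ is large. A $T^{-o(1)}$ fraction of it comes from blocks that have comparable gains and form a tree with uniform branching. On most nodes of that tree, the benchmark stays inside a single subcube. With the matching guess, the counts steer the scouts toward this subcube unless they are already winning elsewhere. The identity in \eqref{eq:balance} is what makes the matching guess admissible. This proves Proposition~\ref{prop:improver}. Each stage of the cascade then multiplies the regret by $1-1/\Gamma$, up to an additive cost.

\begin{remark}\label{rem:stochastic}
\normalfont
The same rate governs a well-specified stochastic problem. Suppose that values are independent given the contexts, and that the price maximizing expected revenue in round $t$ is $\ip{\theta_t}{u_t}$, where $\TV(\theta_{1:T})\le V$. Compare the seller with an oracle that knows every demand curve. The upper bound applies after conditioning on the values. The lower bound applies because the instances of Appendix~\ref{app:lower} have this form. They have i.i.d.\ contexts and demand curves that are Lipschitz on $[0,1]$.
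\end{remark}

\section*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2008)]{ACHZ08} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36(4):1726--1757, 2008.
\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Baby et~al.(2023)]{BXW23} D.~Baby, J.~Xu, and Y.-X. Wang. Non-stationary contextual pricing with safety constraints. \emph{TMLR}, 2023.
\bibitem[Benjamini et~al.(1998)]{BPP98} I.~Benjamini, R.~Pemantle, and Y.~Peres. Unpredictable paths and percolation. \emph{Annals of Probability}, 26(3), 1998.
\bibitem[Beygelzimer et~al.(2015)]{BHKL15} A.~Beygelzimer, E.~Hazan, S.~Kale, and H.~Luo. Online gradient boosting. \emph{NeurIPS}, 2015.
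\bibitem[Bourgain(2010)]{B10} J.~Bourgain. The discretized sum-product and projection theorems. \emph{Journal d'Analyse Math\'ematique}, 112, 2010.
\bibitem[Burkholder(1988)]{B88} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem[C\'ordoba(1977)]{C77} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{American Journal of Mathematics}, 99(1), 1977.
\bibitem[Even-Dar et~al.(2008)]{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem[Feng and Rezaeimoghadam(2026)]{FR26} Y.~Feng and A.~Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.
\bibitem[Javanmard(2017)]{J17} A.~Javanmard. Perishability of data: Dynamic pricing under varying-coefficient models. \emph{JMLR}, 18, 2017.
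\bibitem[Jiang and Zhao(2026)]{JZ26} F.~Jiang and Z.~Zhao. On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115, 2026.
\bibitem[Kleinberg and Leighton(2003)]{KL03} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem[Marinov and Zimmert(2021)]{MZ21} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Neu(2015)]{N15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Nguyen et~al.(2025)]{NGV25} N.~Nguyen, S.~Gaucher, and C.~Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.
\bibitem[Paes Leme et~al.(2021)]{LSTW21} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah. Learning to price against a moving target. \emph{ICML}, 2021.
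\bibitem[Podimata and Slivkins(2021)]{PS21} C.~Podimata and A.~Slivkins. Adaptive discretization for adversarial Lipschitz bandits. \emph{COLT}, 2021.
\bibitem[Streeter and Golovin(2008)]{SG08} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. \emph{NeurIPS}, 2008.
\bibitem[Xu and Wang(2022)]{XW22} J.~Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. \emph{AISTATS}, 2022.
\bibitem[Zhang(2026)]{Z26} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\end{thebibliography}

\appendix

\section{Single-Block Analysis}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) Condition on the past in a round in which the test is running. Its expected gain in that round is $\gamma_t=\sum_pw_t[p]\,g_t(p)$. Given that the revenue is observed, the baseline update contributes $\eta w_t\ell_t(y_t)$ to the expected change in total weight. The update at an expert price $p$ contributes
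\[
-\frac{w_t[p]^2\,\eta\ell_t(p)}{w_t[p]+\eta\ell_t(p)}\ \le\ -\eta w_t[p]\ell_t(p)+\eta^2 .
\]
Since $g_t(p)=\ell_t(y_t)-\ell_t(p)$ and there are at most $A$ expert prices,
\[
\E[w_{t+1}-w_t\mid\text{past}]\le\alpha\eta(\gamma_t+\eta A).
\]
Sum over the rounds in which the test runs. The final weight is nonnegative, and it is at least $1/4$ on success. The expected gain is therefore at least
\[
\frac{\PP(\text{success})/4-T^{-2}}{\alpha\eta}-\eta nA .
\]
Finally, $1/(\alpha\eta)=nh/(4\Lambda)\le n$ and $T^{-2}\le\eta$. This proves (a).

(b) Choose a net point within $h/8$ of $\theta$ and a grid discount in $[c+h/8,c+h/4]$. The resulting expert $e$ always prices between $(q_t(\theta)-c)_+-h/2$ and $(q_t(\theta)-c)_+$. By \eqref{eq:onesided}, $\sum_tg_t(e_t)\ge nh/2$.

While the test runs, $1-w_t\ge3/4$. Using $1/(1+x)\le1-x+x^2$ for $x\ge0$, we obtain
\[
\E\Big[\frac{w_t(e)}{w_{t+1}(e)}\,\Big|\,\text{past}\Big]
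\le1+\alpha\eta\ell_t(e_t)-\alpha\eta\ell_t(y_t)+2\alpha\eta^2
\le\exp\big(-\alpha\eta(g_t(e_t)-2\eta)\big).
\]
Hence
\[
\frac{\ind{\text{no success before round }t}}{w_t(e)}\,\exp\Big(\alpha\eta\sum_{s<t}(g_s(e_s)-2\eta)\Big)
\]
is a nonnegative supermartingale, with initial value at most $T^{d+4}$. On failure, its value after the last round is at least
\[
\exp\big(\alpha\eta(nh/2-2\eta n)\big)\ge\exp(\alpha\eta nh/4)=T^{d+7}.
\]
Markov's inequality proves (b).
\end{proof}

\section{Multi-Scale Upper Bound}\label{app:upper}

In Sections~\ref{app:account}--\ref{app:scouts}, the constants hidden in $\lesssim$ do not depend on $C_*$. We may therefore choose $C_*$ so that $\Gamma$ dominates every hidden factor.

\subsection{Gain of an admissible guess}\label{app:account}

\begin{lemma}\label{lem:account}
Fix an admissible guess, and let $X$ be the final number of successful phases. Then $\E\sum_tg_t(x_t)\ge\frac G2\,\E X-F$.
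\end{lemma}

\begin{proof}
Tests running at the same time have distinct labels. We may let each of them draw a price in every round in which it runs. That price is used with probability $1/J$, and its revenue is observed with probability $\rho/J=\alpha$. Thus $\E\sum_tg_t(x_t)$ is $1/J$ times the expected sum of the gains of all tests. Lemma~\ref{lem:test}(a) applies to each test, conditionally on the history at its start. Each block of a launched phase has at most $J$ tests, so
\[
\E\sum_tg_t(x_t)\ge\frac{nh}{16\Lambda J}\,\E[\#\text{successful tests}]-\eta n(A+1)\,\E[\#\text{blocks in launched phases}].
\]
A successful phase contains at least $\prod_{j>j_0}(m_j/4)\ge4^{-k}N_k/N_{j_0}$ successful tests. The counter in Algorithm~\ref{alg:improver} never decreases, so each phase is launched with probability at most $M(1+\E X)/N_{j_0}$. There are at most $2T/n$ blocks. The right-hand side is therefore at least $G\,\E X-F(1+\E X)$. Now use $F\le G/2$.
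\end{proof}

By \eqref{eq:admissible}, every guess has expected gain at least
\begin{equation}\label{eq:safe}
-\Gamma T\delta(U)/\rho\ \ge\ -\Gamma T\delta(V)/\rho .
\end{equation}
This includes inadmissible guesses, whose gain is zero. Proposition~\ref{prop:improver} follows if $\Delta\le\Gamma T\delta/\rho$, where $\delta=\delta(V)$. In the next two subsections we assume
\begin{equation}\label{eq:large}
\Delta>\Gamma T\delta/\rho .
\end{equation}

\subsection{The retrospective guess}\label{app:guess}

We construct a guess that fits the path $\theta_{1:T}$. Keep the path constant on the fictitious rounds. The \emph{variation of a node} is the sum of $\norm{\theta_{t+1}-\theta_t}$ over consecutive rounds that both belong to it.

\xhdr{Block length.}
Let $n$ be the power of two in $(n_*/2,n_*]$. For a block $b$, let $\theta^b$ be its first parameter, let $V_b$ be its variation, and let $c_b=\min\{1,V_b\}$. On this block, the price $(q_t(\theta^b)-c_b)_+$ lies between $q_t(\theta_t)-2V_b$ and $q_t(\theta_t)$. Let $\Delta_b$ be its total gain on the block. By \eqref{eq:onesided} and \eqref{eq:large},
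\[
\sum_b\Delta_b\ge\Delta-2nV\ge\Delta-2T\delta\ge\Delta/2 .
\]

\xhdr{Gain level.}
Blocks with $\Delta_b<n\Delta/(8T)$ contribute at most $\Delta/4$ to this sum. Group the other blocks by the power of two $h$ for which $nh\le\Delta_b<2nh$. Every such $h$ satisfies
\begin{equation}\label{eq:h}
1\ge h\ge\frac{\Delta}{16T}\ge\frac{\Gamma\delta}{16\rho}\ge\delta\ge\frac1T .
\end{equation}
There are at most $1+\log_2T$ groups. Choose a level $h$ whose group $\mathcal S$ satisfies $|\mathcal S|\,nh\gtrsim\Delta$.

\xhdr{Branching numbers.}
Consider the tree formed by the blocks of $\mathcal S$ and their ancestors. For $j=k,k-1,\dots,1$, prune it in two steps. First, for each node at depth $j-1$, round its number of children down to a power of two by deleting children with their subtrees. Second, among the $k+1$ possible powers, choose the one, $m_j$, that accounts for the most leaves. Keep only those leaves and their ancestors.

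When step $j$ begins, all surviving nodes at depth $j$ have equally many leaves. The step therefore keeps at least a $1/(2k+2)$ fraction of the leaves. We end with a tree $\mathcal T$ in which every node at depth $j-1$ has exactly $m_j$ children. It has $N_k\ge|\mathcal S|/(2k+2)^k$ leaves. Since $\Delta\ge T\delta\ge nV$,
\begin{equation}\label{eq:Nk}
N_k\,nh\gtrsim\Delta,\qquad N_k\gtrsim V/h\ge V .
\end{equation}

\xhdr{Phase depth.}
Let $j_0$ be the smallest $j$ with $N_j\ge2B^2V$, or $j_0=k$ if there is none. Then $N_{j_0}\le\max\{1,2B^3V\}$. Also $N_{j_0}\ge1$, and either $N_{j_0}\ge V$ or $N_{j_0}=N_k\gtrsim V$. Thus
\begin{equation}\label{eq:Nj0}
W\lesssim N_{j_0}\lesssim W .
\end{equation}

\begin{lemma}\label{lem:admissible}
This guess is admissible, and $GN_{j_0}\gtrsim\Delta$.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{eq:FG} and \eqref{eq:Nk}. By \eqref{eq:Nk}, \eqref{eq:Nj0}, \eqref{eq:balance} and $h\ge\delta$,
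\[
\sigma_k\lesssim\Big(\frac{Wh}{V}\Big)^{1/d}=\Big(\frac\delta\mu\Big)^{1/d}\Big(\frac h\delta\Big)^{1/d}\le n_*\delta^3\cdot\frac h\delta .
\]
Since $n\delta^2\ge1/2$, this gives $A+1\lesssim n\delta^2$. Moreover, $\eta=4\Lambda J/(\rho nh)\lesssim1/(\rho nh)$. We now check the three conditions in \eqref{eq:admissible}.

First, \eqref{eq:h} gives $\eta/h\lesssim\delta^2/(\rho h^2)\le256/\Gamma^2$. Hence $\eta\le h/8$.

Second,
\[
FN_{j_0}\lesssim T\eta(A+1)\lesssim\frac{T\delta^2}{\rho h}\le\frac{T\delta}{\rho},
\qquad\text{whereas}\qquad GN_{j_0}\gtrsim\Delta>\frac{\Gamma T\delta}{\rho}.
\]
Hence $F\le G/2$.

Third, the same estimate and \eqref{eq:Nj0} give $F\lesssim T\delta/(\rho W)$. If $V=U$, then $\delta/W=\delta(U)$. If $U=1\le V$, then $\delta=\delta(1)V^{d/(4d-1)}\le\delta(U)W$. In both cases $F\le\Gamma T\delta(U)/\rho$.
\end{proof}

\subsection{Success of the scouts}\label{app:scouts}

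We continue with the guess just constructed. Call a node of $\mathcal T$ at depth $j$ \emph{calm} if its variation is at most $2^jV/N_j$. Nodes at the same depth are disjoint intervals. Hence at least $N_{j_0}/2$ phases are calm. For the same reason, a calm node at depth $j<k$ has at least $m_{j+1}/2$ calm children.

If $j_0\le j<k$, then $N_{j_0}\ge2B^2V$. A calm node at such a depth therefore has variation at most
\begin{equation}\label{eq:calm}
\frac{2^jV}{N_j}\le\frac{B^2V}{N_{j+1}}\le\frac{N_{j_0}}{2N_{j+1}}\le\frac{\sigma_{j+1}}2 .
\end{equation}

We \emph{mark} nodes and assign cubes to them from the top down. Mark each calm phase and assign it $[0,1]^d$. Suppose a marked node at depth $j<k$ has a cube containing all of its parameters. By \eqref{eq:calm}, some subcube contains them all. Fix one such subcube, mark the calm children of the node, and assign that subcube to each of them.

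For a marked leaf $b$, the assigned cube contains $\theta^b$, and $\Delta_b\ge nh$. We also have $c_b\le\sigma_k$: this follows from \eqref{eq:calm} if $j_0<k$, and from $\sigma_k=1$ if $j_0=k$. So Lemma~\ref{lem:test}(b) applies to a test on this leaf with its assigned cube.

The \emph{schedule} consists of all the labels $\lambda_t$ and all the observation coins. Call it \emph{typical} if the following holds for every marked leaf and every label. A test with that label and the assigned cube, if run on that leaf, succeeds with conditional probability at least $1/2$. By Markov's inequality and a union bound, the schedule is atypical with probability at most $2T^{-3}\cdot T\cdot J\le1/2$.

\begin{lemma}\label{lem:scout}
Condition on a typical schedule. A scout run on a marked node with its assigned cube succeeds with probability at least $1/2$, whatever its label.
\end{lemma}

\begin{proof}
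We use downward induction on the depth. At depth $k$ the claim is the definition of a typical schedule. Consider depth $j<k$. Write $m=m_{j+1}$, and let $Q^*$ be the subcube assigned to the marked children. Let $a$ be the current count of $Q^*$, and define $\Phi=\sum_{i=1}^{a-1}1/i$. The potential $\Phi$ starts at zero, never decreases, and is at most $1+\ln T$. The sum of all counts is at most $2^{d+1}m$.

Suppose the scout reaches a marked child without having stopped, and condition on the past. Let $f$ be the probability that this child is not won. The instance, the baseline and the schedule are fixed. Hence the $M$ pairs (drawn subcube, outcome) are independent.

For each $i\in[M]$, consider the event that the $i$th scout receives $Q^*$ and succeeds while all the others fail. By independence and the induction hypothesis, it has probability at least $\frac{a}{2^{d+1}m}\cdot\frac12\cdot f$. These $M$ events are disjoint, and each increases $\Phi$ by $1/a$. The expected increase of $\Phi$ is thus at least $Mf/(2^{d+2}m)$.

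It follows that the expected number of marked children that are processed but not won is at most
\[
2^{d+2}m(1+\ln T)/M\le m/8 .
\]
A failing scout processes at least $m/2$ marked children and has fewer than $m/4$ wins. So more than $m/4$ marked children are processed but not won. By Markov's inequality, failure has probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:improver}]
It remains to treat the case \eqref{eq:large}. Fix the guess of Section~\ref{app:guess} and condition on a typical schedule. Define
\[
\psi(x)=\sum_{i=1}^{x}\max\Big\{1,\frac{N_{j_0}}{Mi}\Big\}.
\]
When the counter equals $x$, the launch probability is the reciprocal of $\psi(x+1)-\psi(x)$. By Lemma~\ref{lem:scout}, each marked phase increases $\psi$ of the counter by at least $1/2$ in expectation. The final counter satisfies $X\le T$, so
\[
\frac{N_{j_0}}4\le\E\psi(X)\le\E X+\frac{N_{j_0}(1+\ln T)}M\le\E X+\frac{N_{j_0}}8 .
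\]
Removing the conditioning on the schedule gives $\E X\ge N_{j_0}/16$.

By Lemmas~\ref{lem:account} and~\ref{lem:admissible}, this guess has expected gain at least $GN_{j_0}/32-\Gamma T\delta/\rho$, and $GN_{j_0}\gtrsim\Delta$. It is drawn with probability $\gtrsim1$. Every other guess obeys \eqref{eq:safe}. For large enough $C_*$, the overall expected gain is at least $\Delta/\Gamma-\Gamma T\delta/\rho$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

\begin{proof}
We may assume $V\ge T^{-1/3}$, since raising a smaller $V$ to this value changes neither $U$ nor $\delta$. Fix a path with variation at most $V$, and define
\[
R_i=\E\sum_t\big(r_t(q_t(\theta_t))-r_t(x^i_t)\big),\qquad i=0,\dots,K .
\]
The coins of round $t$ are independent of $x_t^0,\dots,x_t^K$, and $\PP(I_t=i)=\omega_i$. So the regret against this path equals $\sum_{i=1}^K\omega_iR_i$.

Fix $i\ge1$ and condition on all coins and private randomness of stages $1,\dots,i-1$. This fixes the baseline $(x_t^{i-1})_t$ and the indicators $\ind{I_t\ge i}$. Stage $i$ then faces exactly the improvement problem with values $v_t\,\ind{I_t\ge i}$ and observation coins $c_{i,t}$. The revenue functions of that problem are $\ind{I_t\ge i}\,r_t$.

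Apply Proposition~\ref{prop:improver} and take expectations. The indicator $\ind{I_t\ge i}$ has mean $\omega_i/\rho_i$ and is independent of $(x_t^{i-1},x_t^i)$. Therefore
\[
\frac{\omega_i}{\rho_i}(R_{i-1}-R_i)\ge\frac{\omega_i}{\rho_i}\cdot\frac{R_{i-1}}\Gamma-\frac{2\Gamma T\delta}{\rho_i}.
\]
With $\omega_0=\omega_1/\beta$, this becomes
\[
\omega_iR_i\le\beta(1-1/\Gamma)\,\omega_{i-1}R_{i-1}+2\Gamma T\delta .
\]
Here $0\le\beta(1-1/\Gamma)\le1-1/(2\Gamma)$, and $\omega_0R_0\le\beta^{-K}T\le1$. By induction, $\omega_iR_i\le4\Gamma^2T\delta$ for every $i$. The regret is at most $4K\Gamma^2T\delta\lesssim T\delta$.
\end{proof}

\section{Lower Bound}\label{app:lower}

This appendix keeps the notation of Section~\ref{sec:prelim}; all other symbols are defined afresh. Assume $V\ge T^{-1/3}$. At $V=T^{-1/3}$ the path constructed below is constant, so the result also covers all smaller budgets. All $o(1)$ terms are uniform in $V$ and in the algorithm.

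\subsection{The random instance}

Let $L=\ln T$, $a=1/(4\sqrt d)$ and $c_0=a/4$. Let $\varepsilon$ be the power of two in $(\delta/(2L^2),\delta/L^2]$. For large $T$ we have $\varepsilon\le a/2$.

Parameters lie in $\mathcal C=[a,2a)^d\subseteq\Theta$. We write $\vol$ for the uniform probability measure on $\mathcal C$, and we measure the sides of its dyadic subcubes relative to the side of $\mathcal C$. Contexts are i.i.d.\ and uniform on the nonnegative part of the unit sphere. For $\theta\in\mathcal C$ we have $\ip\theta u\in[a,1/2]$.

\xhdr{Demand curves.}
For $p\in[0,1]$, define
\[
D_0(p)=\min\{1,c_0/p\},\qquad D_{\theta,u}(p)=D_0(p)+c_0\big(\varepsilon-|p-\ip\theta u|\big)_+ ,
\]
with $D_0(0)=1$. The added bump is $c_0$-Lipschitz and is supported in $[a/2,1]$. On that interval, $D_0\in[c_0,1/2]$ and $D_0'\le-c_0$. So $D_{\theta,u}$ is Lipschitz and nonincreasing, and it equals $\PP(v\ge p)$ for some random value $v\in[0,1]$.

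The expected revenue $pD_{\theta,u}(p)$ is maximized at $p=\ip\theta u$. It satisfies
\begin{equation}\label{eq:rev}
\ip\theta u\,D_{\theta,u}(\ip\theta u)\ge c_0+ac_0\varepsilon,\qquad
pD_{\theta,u}(p)\le c_0+c_0\varepsilon\,\ind{|p-\ip\theta u|<\varepsilon}.
\end{equation}

\xhdr{The path.}
Let $P=\lfloor W\rfloor$, let $N$ be the largest power of two with $N\le\mu/\delta$, and let $n=\lfloor T/(PN)\rfloor$. By \eqref{eq:balance}, $V/(4\delta)\le PN\le V/\delta\le T$. Hence $1\le n\le4n_*$ and $PNn\ge T/2$. We use $P$ independent phases, each made of $N$ blocks of $n$ rounds. In any leftover rounds the value is zero and the parameter does not move.

Within a phase, the parameter equals $\theta^b$ throughout block $b$. The first parameter $\theta^1$ is uniform on $\mathcal C$. Let $s_b$ be the largest power of two dividing $b$. Then $\theta^{b+1}$ is uniform on the dyadic cube of side $s_b\varepsilon\le1$ that contains $\theta^b$. The path is independent of the contexts. Given both, the values are independent, with demand curve $D_{\theta^b,u_t}$ in round $t$ of block $b$. The entire instance can be drawn before play.

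The cube $\mathcal C$ has diameter $1/4$, and $\sum_{b<N}s_b=(N/2)\log_2N$. So the variation within a phase is at most $N\varepsilon\log_2N/8\le\mu/2$. The total variation is at most $P\mu/2+(P-1)/4\le V$. At $V=T^{-1/3}$ we have $P=N=1$, and the path is indeed constant.

\xhdr{Slabs and two auxiliary laws.}
Fix a phase, the seller's random seed, and everything that happened before the phase. The \emph{slab} of round $t$ is
\[
S_t=\{\theta\in\mathcal C:|p_t-\ip\theta{u_t}|<\varepsilon\}.
\]
Some coordinate of $u_t$ is at least $1/\sqrt d$. Integrating along that coordinate shows that
\begin{equation}\label{eq:slab}
S_t\text{ occupies at most a fraction }8d\varepsilon/s\text{ of any dyadic cube of side }s .
\end{equation}

Let $c_1=1/(4096d)$ and $H=\lfloor c_1/(\varepsilon^2L^3)\rfloor$. Since $\varepsilon\le L^{-2}$, for large $T$ we have $H\ge d$ and $H\ge c_1/(2\varepsilon^2L^3)$. Call $\theta$ \emph{live} in round $t$ if it lies in fewer than $H$ earlier slabs of the current block.

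Besides the true law $\PP$, we use two laws with the same distribution of paths and contexts. Under the \emph{null law} $\PP_0$, the demand curve is always $D_0$. Under the \emph{capped law} $\PP_c$, it is $D_{\theta^b,u_t}$ if $\theta^b$ is live and $D_0$ otherwise. Both serve only in the analysis.

\subsection{The path stays hidden under the capped law}

\begin{lemma}\label{lem:hidden}
Let $E$ be an event determined by $\theta^b$ and the observations up to the end of block $b$. Then $\PP_c(E)\le15\,(\PP_0(E)+T^{-2})$.
\end{lemma}

\begin{proof}
Define
\[
\chi_t(\theta)=\ind{\theta\in S_t,\ \theta\text{ is live in round }t},\qquad
\phi_t(\theta)=c_0\big(\varepsilon-|p_t-\ip\theta{u_t}|\big)_+\,\chi_t(\theta).
\]
Put
\[
\xi_t=\frac{f_t-D_0(p_t)}{D_0(p_t)(1-D_0(p_t))}\quad\text{if }p_t\ge a/2,\qquad \xi_t=0\quad\text{otherwise}.
\]
When the current parameter is $\theta$, the likelihood ratio of $f_t$ between the capped and null laws is $1+\xi_t\phi_t(\theta)$. Under $\PP_0$, the variable $\xi_t$ has mean zero given the past and $u_t$. Furthermore,
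\begin{equation}\label{eq:cap}
|\xi_t|\le1/c_0,\qquad 0\le\phi_t\le c_0\varepsilon\chi_t,\qquad \sum_{t\text{ in one block}}\chi_t(\theta)\le H\quad\text{for every }\theta .
\end{equation}

\emph{The joint density.} We define a random function on $\mathcal C$ recursively, starting from the constant $1$. In round $t$, multiply it by $1+\xi_t\phi_t$. Between blocks $j$ and $j+1$, average it over the dyadic cubes of side $s_j\varepsilon$. Write $Z_t$ for the function just before round $t$, and $Y_b$ for the function at the end of block $b$, before averaging.

Under $\PP_0$, the parameter $\theta^b$ is uniform and independent of the observations. The two operations above are the likelihood update and the transition of the path. Hence $Y_b$ is the density of $\PP_c$ with respect to $\PP_0$ for the pair consisting of the observations through block $b$ and $\theta^b$.

Let $m=\lceil L\rceil$. Let $\norm\cdot_m$ denote the $L^m$ norm over null observations and an independent uniform $\theta$. Put $\zeta=\max_{b\le N}\norm{Y_b}_m$, which is finite because $0\le Y_b\le2^T$. We will show that $\zeta\le2$.

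\emph{A martingale expansion.} Unrolling the recursion gives
\begin{equation}\label{eq:expand}
Y_b=1+\sum_{j\le b}\ \sum_{t\in\text{block }j}\xi_t\,\mathsf A_{j,b}(Z_t\phi_t).
\end{equation}
Here $\mathsf A_{b,b}$ is the identity. For $j<b$, the operator $\mathsf A_{j,b}$ averages over dyadic cubes of side $\varepsilon\max_{j\le i<b}s_i$. Any $b-j$ consecutive integers include a multiple of a power of two exceeding $(b-j)/2$. So this side is at least $\varepsilon(b-j+1)/4$, and \eqref{eq:slab} gives
\[
\mathsf A_{j,b}\chi_t\le\frac{32d}{b-j+1}.
\]
This bound is also true for $j=b$.

Let $Z_j^*$ be the pointwise maximum of $Z_t$ over block $j$. By Cauchy--Schwarz and \eqref{eq:cap}, pointwise on $\mathcal C$,
\begin{align}
\sum_{t\in\text{block }j}\big(\xi_t\mathsf A_{j,b}(Z_t\phi_t)\big)^2
&\le\varepsilon^2\sum_{t\in\text{block }j}(\mathsf A_{j,b}\chi_t)\,\mathsf A_{j,b}(Z_t^2\chi_t)\notag\\
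&\le\frac{32d\,\varepsilon^2H}{b-j+1}\,\mathsf A_{j,b}\big((Z^*_j)^2\big).\label{eq:square}
\end{align}

\emph{The moment bound.} For each fixed $\theta$, the summands in \eqref{eq:expand} are martingale differences under $\PP_0$. Burkholder's inequality \citep{B88} states that real martingale differences $X_t$ satisfy $\norm{\sum_tX_t}_m\le(m-1)\norm{(\sum_tX_t^2)^{1/2}}_m$ for $m\ge2$. We apply it for each $\theta$ and integrate the $m$th powers over $\theta$.

Within a block, $Z_t(\theta)$ is a nonnegative martingale ending at $Y_j(\theta)$. Doob's inequality therefore gives $\norm{Z^*_j}_m\le2\zeta$. Averaging is a contraction in $L^{m/2}$. Combining these facts with \eqref{eq:square} and the triangle inequality in $L^{m/2}$, we get
\[
\norm{Y_b}_m\le1+m\Big(\sum_{j\le b}\frac{32d\,\varepsilon^2H}{b-j+1}\,(2\zeta)^2\Big)^{1/2}
\le1+32\sqrt{dc_1}\,\zeta=1+\frac\zeta2 .
\]
The second inequality uses $m\le2L$, $1+\ln N\le2L$ and $\varepsilon^2H\le c_1/L^3$. Hence $\zeta\le2$.

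Finally, put $x=\PP_0(E)+T^{-2}$. H\"older's inequality gives $\PP_c(E)\le2x^{1-1/m}\le2e^2x\le15x$.
\end{proof}

\subsection{Few parameters reach the cap}

Let $\mathcal K_b$ be the set of parameters that lie in at least $H$ slabs of block $b$.

\begin{lemma}\label{lem:volume}
$\E_0\vol(\mathcal K_b)=O\big((n\varepsilon/H)^d\,L\big)$.
\end{lemma}

\begin{proof}
Let $y=(2\varepsilon/a)^d\le1$. Whatever the prices, a linear change of variables gives
\[
\vol(S_{t_1}\cap\dots\cap S_{t_d})\le\min\big\{1,\ y/|\det(u_{t_1},\dots,u_{t_d})|\big\}.
\]
The right-hand side depends only on the contexts.

We claim that $d$ independent contexts satisfy $\PP(|\det|\le s)=O(s)$. This is trivial for $d=1$. For $d\ge2$, first let the vectors be uniform on the whole sphere. By Gram--Schmidt and rotation invariance, $|\det|$ is a product of independent variables $\ell_1,\dots,\ell_{d-1}$. Here $\ell_i$ is distributed as the length of the projection of a uniform unit vector onto a fixed $i$-dimensional subspace. Thus $\PP(\ell_i\le s)=O(s^i)$, and in particular $\E[1/\ell_i]<\infty$ for $i\ge2$. Conditioning on $\ell_2,\dots,\ell_{d-1}$ proves the claim on the whole sphere. Restricting all $d$ vectors to the nonnegative orthant multiplies probabilities by at most $2^{d^2}$.

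The expected volume of the intersection of $d$ slabs from distinct rounds is therefore at most
\[
\int_0^1\PP(|\det|\le y/s)\,ds=O\big(y(1+\ln(1/y))\big)=O(\varepsilon^dL).
\]
Each point of $\mathcal K_b$ belongs to at least $\binom Hd\ge(H/d)^d$ such intersections. The block has at most $n^d$ of them, and the lemma follows.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

\begin{proof}
Our parameters satisfy $n\varepsilon/H=O(n\varepsilon^3L^3)=O(n_*\delta^3/L^3)$. By \eqref{eq:balance}, $(n_*\delta^3)^d=\delta/\mu\le1/N$. Lemma~\ref{lem:volume} thus gives
\[
\PP_0(\theta^b\in\mathcal K_b)=\E_0\vol(\mathcal K_b)=O\big(L^{1-3d}/N\big).
\]
By Lemma~\ref{lem:hidden} and a union bound over the $N\le T$ blocks,
\[
\PP_c(\theta^b\in\mathcal K_b\text{ for some }b)=O(L^{1-3d}+T^{-1})=o(1).
\]
Outside this event the current parameter is always live. On the complement, $\PP$ and $\PP_c$ therefore give the same likelihood to the path, the contexts and the purchase decisions. So the total variation distance between the two laws of these variables is $o(1)$.

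For a round $t$ in block $b$, \eqref{eq:slab} gives $\PP_0(\theta^b\in S_t)\le8d\varepsilon$. A second application of Lemma~\ref{lem:hidden} yields
\[
\PP(\theta^b\in S_t)\le15(8d\varepsilon+T^{-2})+o(1)\le a/2
\]
for large $T$. By \eqref{eq:rev}, the path earns at least $ac_0\varepsilon/2$ more than the seller in expectation in this round.

This holds in every round of every phase, for every seed and every earlier history. The expected regret on the random instance is therefore at least
\[
PNn\cdot\frac{ac_0\varepsilon}2\ \ge\ \frac{ac_0}{8}\cdot\frac{T\delta}{L^2}.
\]
The instance is independent of the seller's randomness, and its path always has variation at most $V$. Hence some fixed instance forces at least this much regret.
\end{proof}

\end{document}
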